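# Single-Pass Simulation of Multi-Epoch Matrix Mechanisms for Private Machine Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-epoch matrix mechanisms train differentially private (DP) models by revisiting each example and adding correlated Gaussian noise. We determine, up to logarithmic factors, how much fresh data this reuse can be worth. Consider any adaptive matrix mechanism that makes $k$ passes in a public order over $m$ i.i.d. examples. Suppose its noise is calibrated, without amplification, for constant $\varepsilon$ and for $\delta$ inverse-polynomial in $km$. We show that its entire output can be reproduced, within inverse-polynomial total variation distance, by a Gaussian mechanism that makes one pass over $O(km)$ examples. The sensitivity grows by a factor $O(\log km)$. The simulator is explicit and does not know the data distribution, and the bounds do not depend on the model dimension or the data domain. For non-negative lower-triangular encoders, which include full-batch DP gradient descent, $\tilde O(m^2)$ examples suffice however many epochs are run. We prove that both bounds are tight up to logarithmic factors.

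## 1. Introduction

Private training usually accesses its data through noisy sums of clipped gradients. DP-SGD adds independent noise to these sums (Abadi et al., 2016). DP-FTRL and streaming matrix mechanisms correlate the noise across steps (Kairouz et al., 2021; Denisov et al., 2022).

Choquette-Choo et al. (2023) extended matrix mechanisms from one participation per example to many. In their experiments, several epochs were clearly better than one and came close to full-batch DP gradient descent (DP-GD), their benchmark for unlimited computation. Later theory has concentrated on the noise that a multi-epoch factorization adds. For prefix sums, its optimal order is now known (Kalinin et al., 2025).

Such bounds do not say what can be *learned* by revisiting data. It is tempting to replace each participation with a fresh example and conclude that $k$ epochs are worth at most $k$ times the data. That substitution changes the process. On a second visit, the model at which an example is evaluated already depends on that example. Without privacy, this dependence lets gradient descent learn functions that it misses on fresh batches (Dandi et al., 2024).

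**Our Contributions.** We compare multi-epoch and single-pass mechanisms on all learning tasks at once. Normalize the noise to unit variance and let $\mu$ be the sensitivity. In this summary $\mu=\varepsilon/\sqrt{\ln m}$ for a constant $\varepsilon\le 1$, the usual calibration for $(O(\varepsilon),1/\mathrm{poly}(m))$-DP.

1) We simulate any matrix mechanism with a public schedule and $T\le\mathrm{poly}(m)$ participations by one pass over $O(T)$ examples, at sensitivity $O(\mu\log m)$ (Thm. 3.1). The simulation covers the whole trajectory of models, so it preserves performance for every loss and optimizer.

2) The main tool is an exact way to resample one example from a posterior in which all examples interact. We release additional noisy sums that cancel the interaction. Sharing them along a binary tree costs a factor $O(\log T)$ in sensitivity, where decoupling all examples at once would cost $\sqrt m$.

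3) We show that the value of epochs saturates. For non-negative lower-triangular encoders, $O(m^2\log^6 m)$ fresh examples suffice for any number of epochs, again at sensitivity $O(\mu\log m)$ (Thm. 4.1).

4) For $2\le k\le\mu^2m$, we give a task that $k$ epochs solve and on which one pass needs $\Omega(km/\log^2m)$ examples (Thm. 5.1). For these encoders, $k$ epochs are therefore worth a factor $\tilde\Theta(\min\{k,m\})$ in data on the most favorable task.

**Related work.** The closest result is for local DP. Joseph et al. (2019) turn a fully interactive $k$-compositional protocol into a sequentially interactive one with $O(e^\varepsilon k)$ times as many users, and prove near-tightness by pointer jumping. From them we take the idea of redrawing a user's data from its posterior by private rejection sampling, which builds on Kasiviswanathan et al. (2011). Their argument needs a product posterior, and a noisy sum does not give one. Splitting the noise into $m$ shares would make the mechanism local. However, it multiplies the sensitivity by $\sqrt m$, and the cost of rejection sampling is exponential in the squared sensitivity.

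Cancelling quadratic interactions with auxiliary Gaussians is the Hubbard–Stratonovich device (see Martens & Sutskever, 2010). Dyadic sharing comes from continual counting (Dwork et al., 2010; Chan et al., 2011). Sec. 4 uses Poisson rejection sampling (Beskos & Roberts, 2005; Chen et al., 2026), and Sec. 5 uses a hide-and-seek argument in the style of Shamir (2014). Abbe et al. (2021) compare non-private fresh-batch and full-batch gradient methods up to polynomial factors. Cheu & Ullman (2021) prove lower bounds for one-pass private algorithms. We know of no earlier reduction from many epochs to one with near-optimal overhead for centrally noised sums.

**Examples, users and sampling.** An "example" may be a user's whole dataset, so the results also apply to user-level DP. We assume i.i.d. examples for the simulation guarantees. The privacy guarantees are worst-case. The mechanisms we simulate are analyzed without amplification by sampling.

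## 2. Adaptive Gaussian Mechanisms with Multiple Participations

Examples $z_1,z_2,\dots$ lie in an arbitrary measurable space $\mathcal Z$. One model describes both matrix mechanisms and their simulators.

**Definition 1.** An **accumulator mechanism** keeps a hidden vector in $\mathbb R^D$, initially zero, and a public history. It may record public random choices in the history, and it performs two operations, each chosen as a function of the history.

- $\mathrm{Add}(i,\phi)$ adds $\phi(z_i)$ to the hidden vector, where $\phi:\mathcal Z\to\mathbb R^D$ vanishes on coordinates already released. This is a *participation* of example $i$.
- $\mathrm{Release}(j)$ appends coordinate $j$ plus fresh $\mathcal N(0,1)$ noise to the history. Each coordinate is released at most once.

The output is a function of the history. Let $\Phi_i$ be the sum of the functions $\phi$ used for example $i$. The mechanism has **sensitivity** at most $\mu$ if $\|\Phi_i(z)\|_2\le\mu$ for every complete history, every $i$ and every $z$.

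The mechanism is **scheduled** if the sequence of operations and their indices $i,j$ is fixed in advance. The functions $\phi$ remain adaptive. A random public schedule is handled by conditioning on it. The mechanism is **single-pass** if the indices $i$ of successive participations never decrease, so that it never returns to an example.

**Differential privacy guarantee.** The coordinate $\Phi_{i,j}$ is final by the time $j$ is released. If $N_j$ are independent standard normals and $a_j$ is a predictable sequence with $\sum_j a_j^2\le\mu^2$, the exponential martingale gives

$$\mathbb E\,e^{\lambda\sum_j a_jN_j}\le e^{\lambda^2\mu^2/2},\qquad \Pr\Big[\Big|\sum_j a_jN_j\Big|>\mu\sqrt{2\Lambda}\Big]\le2e^{-\Lambda}\tag{1}$$

for all real $\lambda$ and all $\Lambda>0$. Applied to the privacy loss, (1) shows that sensitivity $\mu$ implies $\mu^2/2$-zCDP (Bun & Steinke, 2016) when one example's contributions are zeroed out.

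**Matrix mechanisms.** Let $\mathbf x\in\mathbb R^{n\times d}$ be the adaptive stream of gradient sums, with gradients clipped to norm 1. Let $\mathbf A=\mathbf{BC}$ be a full-rank lower-triangular workload. The matrix mechanism outputs $\mathbf{Ax}+\mathbf{BN}$ for standard normal $\mathbf N$.

As in Denisov et al. (2022), we may assume that $\mathbf C$ is lower-triangular. To see this, take the Cholesky factorization $\mathbf{BB}^\top=\mathbf{RR}^\top$. The pair $(\mathbf R,\mathbf R^{-1}\mathbf A)$ has the same output law. Its sensitivity is no larger, because $\mathbf R^{-1}\mathbf B$ has orthonormal rows.

The mechanism is then a scheduled accumulator mechanism. On step $t$, each example in the batch adds $\mathbf C_{[:,t]}\,g_t(z)^\top$, where $g_t$ is its clipped gradient, and row $t$ is released. The sensitivity is at most $\mathrm{sens}(\mathbf C)$ in the sense of Choquette-Choo et al. (2023). Training for $k$ epochs gives $T=km$ participations.

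**Definition 2.** A mechanism $\mathcal S$ **simulates** $\mathcal M$ with error $\beta$ if, for every distribution $P$ on $\mathcal Z$, their outputs on i.i.d. examples from $P$ are within total variation (TV) distance $\beta$.

## 3. Simulating Multiple Epochs in One Pass

**Theorem 3.1.** *Let $\mathcal M$ be a scheduled accumulator mechanism with $T\ge2$ participations and sensitivity at most $\mu$, where $\mu>0$. For $\beta\in(0,1/2]$, put*

$$\Lambda=\ln(4T/\beta),\qquad \tau=4(\mu^2+\mu\sqrt\Lambda).$$

*Then a single-pass mechanism simulates $\mathcal M$ with error $\beta$. It uses at most $M=\lceil4e^{2\tau}(T+4\Lambda)\rceil$ examples and has sensitivity at most*

$$\mu\big(4\lceil\log_2T\rceil+21\sqrt\Lambda\big).$$

For $\beta=1/\mathrm{poly}(T)$ and $\mu=O(1/\sqrt{\log T})$, this is $O(T)$ examples and sensitivity $O(\mu\log T)$. We describe the construction here. The proofs are in App. B onwards.

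**Why resampling is difficult.** Just before example $i$ participates, we would like to replace it with a fresh draw from its conditional law. Given the released values $Y$, the density of the data with respect to $P^m$ is proportional to $\exp(-\frac12\|Y-\sum_a\Phi_a(z_a)\|^2)$. The cross terms $\langle\Phi_i(z_i),\Phi_a(z_a)\rangle$ make the conditional law of $z_i$ depend on the exact sum over the other examples. That sum cannot be released.

**Cancelling the interaction.** A further noisy sum $\sum_a c_a\Phi_a(z_a)$ changes the coefficient of the cross term from $1$ to $1+c_ic_a$. Weights of opposite signs can therefore remove it. We call these extra sums *probes*, and we design them so that consecutive participations share most of their probes.

Number the participations as *slots* $r=1,\dots,T$, and let $i_r$ be the example in slot $r$. Assume every example has a slot. Place the slots in order at the leaves of a binary tree of depth $L=\lceil\log_2T\rceil$. For a node $I$, let $J_I=\{i_r:r\in I\}$. Let $\mathrm{path}(r)$ consist of the $L$ non-root nodes containing $r$.

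Put $\kappa_q=(1+1/L)^q$ and $\kappa=\kappa_L\le e$. For a node $I$ of depth $q\ge1$ with parent $I'$, define

$$c_I=\sqrt{L/\kappa_{q-1}}\;\big(\kappa_{q-1}\mathbf 1_{J_{I'}}-\kappa_q\mathbf 1_{J_I}\big)\in\mathbb R^m.$$

**Lemma 3.1.** *The vector $c_I$ is supported on $J_{I'}$, and $c_{I,a}^2\le eL$ for all $a$. For each slot $r$, with $i=i_r$,*

$$\mathbf 1+\sum_{I\in\mathrm{path}(r)}c_{I,i}\,c_I=\kappa\,\mathbf e_i.\tag{2}$$

Let $E_r$ be the set of coordinates released before slot $r$, and let $\Phi_a^r$ be the restriction of $\Phi_a$ to $E_r$. The probe for node $I$ and coordinate $j$ is

$$H_{I,j}=\sum_a c_{I,a}\Phi_{a,j}(z_a)+\mathcal N(0,1).$$

> **Algorithm 1: Running $\mathcal M$ while replacing its data**
>
> For $r=1,\dots,T$, with $i=i_r$:
>
> 1. Run $\mathcal M$ up to slot $r$. Compute each release from the current data, as $Y_j=\sum_a\Phi_{a,j}(z_a)+\mathcal N(0,1)$.
> 2. For each $I\in\mathrm{path}(r)$ and $j\in E_r$, draw $H_{I,j}$ from the current data, unless it was drawn earlier.
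> 3. For $j\in E_r$, set $W_j=Y_j+\sum_{I\in\mathrm{path}(r)}c_{I,i}H_{I,j}$. Replace $z_i$ with a draw from the law proportional to $\ell(z)P(dz)$, where
> $$\ell(z)=\exp\big(\langle W,\Phi_i^r(z)\rangle-\tfrac\kappa2\|\Phi_i^r(z)\|^2\big).$$
>
> Finally, run $\mathcal M$ to its end as in step 1.

The weight $\ell$ depends only on released values. We state the next lemma in a form that lets the algorithm start partway through a run, which Sec. 4 needs.

**Lemma 3.2.** *Let $\mathcal M$ be scheduled with sensitivity at most $\mu$. Let the slots be its last $T$ participations, and suppose every example has a slot. Start Algorithm 1 from the data and history of a true run on $P^m$, stopped before slot 1.*

*(a) The final data and history have the same joint law as in a true run.*

*(b) For any $\Lambda>0$ and $\tau=4(\mu^2+\mu\sqrt\Lambda)$, let $\bar\ell$ be $\ell$ clamped to $[e^{-\tau},e^\tau]$. Using $\bar\ell$ in step 3 changes this joint law by at most $2Te^{-\Lambda}$ in TV.*

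The simulator implements step 3 by rejection sampling on fresh examples. An accepted example immediately deposits everything that it will contribute before its own replacement. Each example thus participates at most twice, consecutively. At a further cost in sensitivity, a single participation is enough.

**Corollary 3.1.** *In Thm. 3.1, the simulator can instead be a single-participation matrix mechanism with the binary-tree encoder. It uses $M$ examples, has error $2\beta$, and has sensitivity $O\big(\log M\,(\mu\log T+\sqrt{\log(M/\beta)})\big)$.*

**Remark.** Secret subsampling can restore the original privacy level. Let $\mu=\varepsilon/\sqrt{\ln m}$ with $\varepsilon\le1$, and let $T\le m^2$ and $\beta=1/m$. The simulator of Thm. 3.1 is $(\varepsilon',m^{-2})$-DP under replacement, with $\varepsilon'=O(\varepsilon\log m)$. Feed it one secretly chosen example from each block of $\lceil(e^{\varepsilon'}-1)/\varepsilon\rceil$. The result is $(\varepsilon,m^{-2})$-DP (Balle et al., 2018) and uses $O(m^{O(\varepsilon)}\log m)$ times as many examples.

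**Computation costs.** For a $k$-epoch matrix mechanism, each fresh example evaluates at most $k$ gradients, at the models seen by the example it replaces. The remaining work takes $\mathrm{poly}(M,D)$ real-number operations.

## 4. Simulating Unlimited Epochs

The bound of Thm. 3.1 grows with the number of epochs. We now give one that does not.

**Theorem 4.1.** *Let $\mathcal M$ be a matrix mechanism on $m\ge2$ examples with a public schedule, a lower-triangular encoder $\mathbf C\ge0$, and $\mathrm{sens}(\mathbf C)\le\mu$, where $0<\mu\le1$. For $\beta\in(0,1/2]$, a single-pass mechanism of sensitivity $O(\mu\log(m/\beta))$ simulates $\mathcal M$ with error $\beta$ using*

$$O\big(m^2\log^6(m/\beta)\big)\cdot e^{O(\mu\sqrt{\log(m/\beta)})}$$

*examples. The constants are absolute, so they do not depend on $n$, $k$ or $d$.*

**Windows.** Let $\pi_i$ be the set of steps on which example $i$ participates. Its contribution $\Phi_{i,t}$ to row $t$ has norm at most $a_{i,t}=\sum_{s\in\pi_i}\mathbf C_{[t,s]}$. Moreover, $\sum_ta_{i,t}^2=\|\mathbf C\mathbf 1_{\pi_i}\|^2\le\mu^2$. This is the only use of non-negativity.

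Call $\sum_ia_{i,t}^2$ the *energy* of row $t$. We cut the run into $\tilde O(m)$ windows of small energy. A window can contain arbitrarily many adaptive steps, but its rows can be generated with few participations.

**Lemma 4.1.** *Let $\Lambda\ge1$ be an integer and let $\theta=\mu/(32\Lambda^2)$. Consider a window of $m$ consecutive stages, each a run of rows with total energy at most $\theta^2/m$. There is an accumulator mechanism with $3\Lambda^2m$ participations and sensitivity at most $\mu$, which takes the earlier rows as public input and has the following properties.*

- *Its schedule is random, public, and independent of the data and the earlier rows.*
- *For every fixed dataset and all earlier rows, its output is within TV distance $O(me^{-\Lambda/8})$ of the conditional law of the window's rows.*

Composing these mechanisms directly would raise the sensitivity to at least $\mu\sqrt m$ in our bound. We avoid this by discarding the auxiliary releases after each window and conditioning only on the rows of $\mathcal M$.

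## 5. Matching Lower Bounds

**Theorem 5.1.** *There are absolute constants $c,m_0>0$ with the following property. Let $m\ge m_0$, $\mu\le1$ and $2\le k\le\mu^2m$. There is a finite family $\{P_v\}$ of distributions on $\{\pm1\}^{\mathrm{poly}(m)}$ such that:*

*(a) A $k$-step full-batch mechanism on $m$ examples, with $\mathbf C=(\mu/\sqrt k)\mathbf I$, identifies every $v$ with probability at least $0.9$.*

*(b) Every single-pass mechanism with sensitivity at most $m$ and at most $ckm/\log^2m$ examples identifies a uniformly random $v$ with probability at most $0.1$.*

**Corollary 5.1.** *Fix $\varepsilon\in(0,1]$. Let $\mu=\varepsilon/\sqrt{\ln m}$ and $k\ge2$, with $m$ large. Consider the matrix mechanisms of Thm. 4.1 in which each example participates at most $k$ times. Let $M^\star$ be the least number of examples that suffices to simulate each of them in one pass, with error $1/m$ and sensitivity $C\mu\log m$, for a sufficiently large constant $C$. Then*

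$$\Omega\Big(\frac{m\min\{k,\ m/\log m\}}{\log^2m}\Big)\le M^\star\le O\big(m\min\{k,\ m\log^6m\}\big).$$

The simulation also transfers the lower bound to multi-epoch mechanisms, which gives a hierarchy in the number of epochs.

**Corollary 5.2.** *Every scheduled mechanism of sensitivity $O(1/\sqrt{\log m})$ that solves the task of Thm. 5.1 with probability $0.9$ makes $\Omega(km/\log^2m)$ participations. On $m$ examples it needs $\Omega(k/\log^2m)$ epochs, whatever its encoder and batch size.*

## 6. Discussion and Conclusions

At the usual noise calibration, and up to a logarithmic factor in sensitivity, revisiting an example is never worth more than a constant number of fresh examples. For non-negative lower-triangular encoders, unlimited computation on $m$ examples is worth at most $\tilde O(m^2)$ fresh examples. Some tasks nearly attain each bound.

We have not shown that the logarithmic loss in sensitivity is necessary, and we do not know how to remove it while keeping $O(T)$ examples. The overhead is exponential in the unamplified $\mu^2$. The results therefore say little about long runs of DP-SGD whose privacy rests on secret sampling. The simulators are reductions, and we do not propose them as practical training methods.

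## A. Summary of notation

| Symbol | Meaning |
|---|---|
| $m,\ n,\ k,\ d$ | Examples, steps, epochs and gradient dimension |
| $T,\ M$ | Participations of $\mathcal M$; examples read in the single pass |
| $\mu,\ \beta$ | Sensitivity at unit noise; simulation error |
| $\Phi_i,\ \Phi_i^r$ | Total contribution of example $i$; its restriction to $E_r$ |
| $E_r$ | Coordinates released before slot $r$ |
| $c_I,\ H_{I,j}$ | Probe weights and probe values at node $I$ |
| $\ell,\ \bar\ell$ | Resampling weight; its clamped version |

For non-negative integrable $f,g$ with positive integrals, the triangle inequality gives

$$\mathrm{TV}\Big(\frac f{\int f},\frac g{\int g}\Big)\le\frac{\int|f-g|}{\int f}.\tag{3}$$

## B. Analysis for Sec. 3

### B.1 Proof of Lem. 3.1

Since $J_I\subseteq J_{I'}$, the entries of $c_I$ equal $\sqrt{L\kappa_{q-1}}$ on $J_{I'}\setminus J_I$, equal $-\sqrt{\kappa_{q-1}/L}$ on $J_I$, and vanish elsewhere. This proves the first claim.

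Let $[m]=J_0\supseteq J_1\supseteq\dots\supseteq J_L=\{i\}$ be the sets along the path to slot $r$. At depth $q$ we have $c_{I,i}c_I=\kappa_q\mathbf 1_{J_q}-\kappa_{q-1}\mathbf 1_{J_{q-1}}$. The sum over $q$ telescopes to $\kappa\mathbf e_i-\mathbf 1$. ∎

### B.2 Proof of Lem. 3.2

Condition on the public coins of $\mathcal M$. Define a reference law $Q_r$ as follows. Run $\mathcal M$ on $z\sim P^m$ up to slot $r$, with no replacements. Then draw the probes $H_{I,j}$ for $I\in\mathrm{path}(r)$ and $j\in E_r$, with independent noise.

**Part (a).** We show by induction on $r$ that the current data, the history and the probes on $\mathrm{path}(r)$ have law $Q_r$, both after step 2 and after step 3.

For $r=1$, the claim after step 2 holds by definition. For $r>1$, start from $Q_{r-1}$ and marginalize out the probes whose nodes are not on $\mathrm{path}(r)$. These are never used again. Given the data and history, the remaining probes are independent Gaussians with the prescribed means. Extending the history does not change these means, because $\Phi_{a,j}$ is final for $j\in E_{r-1}$. Steps 1 and 2 draw the new releases and the missing probes with fresh noise. The result has law $Q_r$.

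Now consider step 3. With respect to $P^m$ times Lebesgue measure, the density of $Q_r$ is a constant times

$$\exp\Big(-\frac12\Big\|Y-\sum_a\Phi_a^r(z_a)\Big\|^2-\frac12\sum_{I\in\mathrm{path}(r)}\Big\|H_I-\sum_ac_{I,a}\Phi_a^r(z_a)\Big\|^2\Big).$$

This is the product of the successive conditional densities, so it is valid for adaptive $\mathcal M$. The functions $\Phi_a^r$ are determined by $Y$.

Put $\Gamma=\mathbf 1\mathbf 1^\top+\sum_{I\in\mathrm{path}(r)}c_Ic_I^\top$. The terms of the exponent that involve $z_i$ are

$$\langle W,\Phi_i^r(z_i)\rangle-\frac{\Gamma_{ii}}2\|\Phi_i^r(z_i)\|^2-\sum_{a\ne i}\Gamma_{ia}\langle\Phi_i^r(z_i),\Phi_a^r(z_a)\rangle.$$

By (2), $\Gamma_{ii}=\kappa$ and $\Gamma_{ia}=0$ for $a\neq i$. The conditional law of $z_i$ given all the other variables is therefore proportional to $\ell\,dP$. Redrawing $z_i$ from this law preserves $Q_r$. This completes the induction. Dropping the probes and performing the final releases proves (a).

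**Part (b).** Under $Q_r$, identity (2) gives $W=\kappa\Phi_i^r(z_i)+\xi$. Here $\xi_j$ combines the noise in $Y_j$ and in the probes $H_{I,j}$, and has variance $\Gamma_{ii}=\kappa$. It is independent of the data and of all noise on earlier coordinates. Thus

$$X:=\ln\ell(z_i)=\frac\kappa2\|\Phi_i^r(z_i)\|^2+\langle\xi,\Phi_i^r(z_i)\rangle.$$

By (1), for $\lambda\ge1$,

$$\mathbb E\,e^{\pm\lambda X}\le\exp\big(\tfrac\kappa2(\lambda+\lambda^2)\mu^2\big)\le\exp(e\lambda^2\mu^2).$$

By (3) and the conditional law found in (a), the expected TV distance between the two versions of step 3 is at most

$$\mathbb E\,\frac{\int|\ell-\bar\ell|\,dP}{\int\ell\,dP}=\mathbb E\Big|1-\frac{\bar\ell(z_i)}{\ell(z_i)}\Big|\le\mathbb E\big[e^{\lambda(X-\tau)}+e^{\lambda(-X-\tau)}\big].$$

Take $\lambda=1+\sqrt\Lambda/\mu$, so that $\tau=4\lambda\mu^2$. The bound is then at most $2e^{-\lambda^2\mu^2}\le2e^{-\Lambda}$. Couple the two processes until they first differ and sum over the $T$ slots. ∎

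### B.3 Proof of Thm. 3.1

Discard examples that never participate, and let all $T$ participations be slots. We implement the clamped Algorithm 1 in one pass. Allocate one accumulator coordinate to each $Y_j$ and each $H_{I,j}$, and release it when Algorithm 1 draws that value. No initial data are needed, because an example contributes zero to everything drawn before step 3 of its first slot.

**Drawing a replacement.** Let $F$ be the standard normal distribution function. At slot $r$, read fresh examples one at a time. An example $z$ adds

$$\psi(z)=F^{-1}\big(e^{-\tau}\bar\ell(z)/2\big)$$

to a new coordinate, which is released at once. Accept $z$ if the released value is non-negative. This has probability $e^{-\tau}\bar\ell(z)/2$. The first accepted example therefore has law proportional to $\bar\ell\,dP$. These released values are not used again.

**Depositing its contributions.** Let $r'$ be the next slot of $i=i_r$. If there is none, let $r'=T+1$ and let $E_{T+1}$ contain all coordinates that $\mathcal M$ releases.

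The accepted example is needed only for draws made after slot $r$ and before the replacement at slot $r'$. The schedule determines which draws these are, and they all concern coordinates $j\in E_{r'}$. For such $j$, the function $\Phi_{i,j}$ is a sum of functions $\phi$ from slots up to $r$, so it is already known.

The example can therefore make one further Add. It adds $\Phi_{i,j}(z)$ to each relevant $Y_j$, and $c_{I,i}\Phi_{i,j}(z)$ to each relevant $H_{I,j}$. It is never accessed again. With an unlimited supply of examples, this implements the clamped algorithm exactly.

**Sensitivity.** Suppose the example contributes to a probe at a node $I$ with parent $I'$. Then $I'$ contains a slot in $(r,r']$. Since $c_{I,i}\ne0$, it also contains a slot of $i$, and every such slot is at most $r$ or at least $r'$. As $I'$ is an interval, it contains $r$ or $r'$. There are thus at most two such parents per level, and at most $4L$ such nodes $I$.

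For every history and every $z$, we have $\|\Phi_i^{r'}(z)\|\le\mu$, because these coordinates are unchanged in any completion of the history. By Lem. 3.1, the deposit has squared norm at most

$$\mu^2+4L\cdot eL\mu^2\le16L^2\mu^2.$$

It remains to bound $\psi$. We have $e^{-2\tau}/2\le F(\psi)\le1/2$. For $a\ge0$, log-concavity of $F$ gives $F(-a)\le\frac12e^{-a\sqrt{2/\pi}}$, and also $F(-a)\le\frac12e^{-a^2/2}$. Hence $|\psi|\le\min\{\sqrt{2\pi}\,\tau,\ 2\sqrt\tau\}$. Use the first bound when $\mu\le\sqrt\Lambda$ and the second otherwise. In both cases $|\psi|\le21\mu\sqrt\Lambda$.

**Number of examples and error.** Each trial succeeds with conditional probability at least $p_0=e^{-2\tau}/2$, and $Mp_0\ge2T+8\Lambda$. By a Chernoff bound, $M$ trials give fewer than $T$ acceptances with probability at most $e^{-Mp_0/8}\le e^{-\Lambda}$. In that case the simulator stops with an arbitrary output. By Lem. 3.2, the total error is at most $(2T+1)e^{-\Lambda}\le\beta$. ∎

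### B.4 Proof of Cor. 3.1

For each example, draw a public uniform $U\in[0,1]$, and accept the example if $U\le e^{-\tau}\bar\ell(z)/2$. A rejected example contributes zero. An accepted one contributes its deposit, together with the value $2\sqrt{2\ln(M/\beta)}$ on a new flag coordinate. Thresholding the released flag at half this value recovers the decision, except with probability $\beta/M$. Each example now contributes one vector, of norm $O(\mu\log T+\sqrt{\log(M/\beta)})$.

Every accumulator coordinate is a prefix sum of these vectors. Run tree aggregation with $L'=\lceil\log_2M\rceil+1$ levels and noise variance $1/L'$ per node. This multiplies the sensitivity by $L'$, and every prefix sum has noise variance at most 1.

To release a coordinate, read its current noisy prefix sum and add noise to bring the variance to exactly 1. Each coordinate is read only once, at a time that does not depend on its own noise. The resulting noises are therefore independent standard normals, as required. ∎

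## C. Analysis for Sec. 4

### C.1 Proof of Lem. 4.1

For a stage $s$, let $\alpha_{i,s}^2=\sum_{t\in s}a_{i,t}^2$. Let $b_i=\sum_s\alpha_{i,s}^2$, summed over the window. Cauchy–Schwarz gives $\sum_i\alpha_{i,s}\le\theta$, and also $\sum_ib_i\le\theta^2$. So there is a probability vector $p_s$ with

$$p_{i,s}\ge\frac{\alpha_{i,s}}{2\theta}+\frac{b_i}{2\theta^2}.\tag{4}$$

**One stage.** Fix the data and all rows before the stage, and drop the index $s$. For a candidate value $y$ of the stage's rows, let $\Phi_i^y$ be the contribution of example $i$ along $y$. Then $\|\Phi_i^y\|\le\alpha_i$. Put $S=\sum_i\Phi_i^y(z_i)$, so that $\|S\|\le\theta$. The true law of the stage has density $e^{u(y)}$ with respect to the standard normal law, where

$$u(y)=\langle y,S\rangle-\tfrac12\|S\|^2.$$

We use rejection sampling, with a public standard normal proposal $y$. For a vector $g$, define $\mathrm{Query}(g)$ as follows.

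1. Draw $i\sim p$.
2. Clip $\langle g,\Phi_i^y(z_i)\rangle$ to magnitude $\alpha_i\sqrt{2\Lambda}$ and divide it by $p_i$.
3. Add $\mathcal N(0,\sigma^2)$ noise, where $\sigma=1/(4\sqrt{2\Lambda})$.

After scaling by $1/\sigma$, this is one participation of magnitude at most $8\Lambda\alpha_i/p_i$, followed by one release.

With a fresh public standard normal vector $G$ and three independent calls, form

$$\mathrm{Query}(y)-\tfrac12\,\mathrm{Query}(G)\,\mathrm{Query}(G).$$

Let $\hat u$ be this value clamped to $[-1,1]$, and let $\bar u(y)=\mathbb E[\hat u\mid y]$.

Draw $N\sim\mathrm{Poisson}(2)$ and conditionally independent copies $\hat u_1,\dots,\hat u_N$. Accept $y$ with probability $\prod_{a\le N}(1+\hat u_a)/2$. Given $y$, the acceptance probability is $e^{\bar u(y)-1}\ge e^{-2}$. The first accepted proposal therefore has density proportional to $e^{\bar u}$.

**Accuracy.** Let $u^*$ be the same estimator with no clipping or clamping. Since $\mathbb E\langle G,S\rangle^2=\|S\|^2$, we have $\mathbb E[u^*\mid y]=u(y)$.

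By (1) and (4), each unclipped query is subgaussian with variance proxy at most $4\theta^2+\sigma^2\le1$. Hence $\|u^*\|_{L^4}=O(1)$.

In each query, the clipping is active with probability at most $2e^{-\Lambda}$. The noise exceeds $1/4$ in magnitude with probability at most $2e^{-\Lambda}$. If neither happens, the answer has magnitude at most $2\theta\sqrt{2\Lambda}+1/4\le1/2$. When this holds for all three queries, the clamp is inactive. So $\Pr[\hat u\ne u^*]\le12e^{-\Lambda}$, and the inequalities of Jensen and Hölder give

$$\|\bar u-u\|_{L^2}\le\|\hat u-u^*\|_{L^2}=O(e^{-\Lambda/4}).$$

By (1), $\|e^u\|_{L^2}\le e^{\theta^2}$. By (3), the TV error of the accepted proposal is at most

$$\mathbb E|e^{\bar u}-e^u|\le\|\bar u-u\|_{L^2}\,\|e+e^u\|_{L^2}=O(e^{-\Lambda/4}).$$

To fix the schedule, always perform $\Lambda$ trials with $\Lambda$ estimates each. Output an arbitrary value if no trial accepts or if some $N$ exceeds $\Lambda$. This adds error at most $(1-e^{-2})^\Lambda+\Lambda\Pr[N>\Lambda]=O(e^{-\Lambda/8})$. A stage then makes exactly $3\Lambda^2$ queries, whose indices can be drawn in advance. Summing the errors over the $m$ stages gives $O(me^{-\Lambda/8})$.

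**Sensitivity.** Fix $i$ with $b_i>0$, since other examples contribute zero. To each query in stage $s$, associate a variable equal to $(\alpha_{i,s}/(2\theta p_{i,s}))^2$ if the query selects $i$, and to 0 otherwise. These variables are independent, and they lie in $[0,1]$ by (4). Their sum $R_i$ satisfies

$$\mathbb ER_i=3\Lambda^2\sum_s\frac{\alpha_{i,s}^2}{4\theta^2p_{i,s}}\le\tfrac32\Lambda^2,$$

again by (4). Hence $\Pr[R_i>4\Lambda^2]\le\exp\big((e-1)\tfrac32\Lambda^2-4\Lambda^2\big)\le e^{-\Lambda}$.

The squared sensitivity for example $i$ is at most $256\Lambda^2\theta^2R_i$. This is at most $\mu^2$ when $R_i\le4\Lambda^2$. If the schedule violates this bound for some $i$, replace every query function with zero. This adds error at most $me^{-\Lambda}$. ∎

### C.2 Proof of Thm. 4.1

Let $\Lambda=\lceil C_0\ln(m/\beta)\rceil$ for a large absolute constant $C_0$. Put $\theta=\mu/(32\Lambda^2)$ and $K=1024m\Lambda^4$. The total energy is at most $m\mu^2=K\theta^2$.

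**Cutting the run.** Given weights $\lambda_a\ge0$ summing to 1, a row can be replaced by several rows with contributions $\sqrt{\lambda_a}\,\Phi_{i,t}$ and independent unit noise. Combining them with weights $\sqrt{\lambda_a}$ recovers the original row in law. This divides the row's energy in any desired proportions. We may thus assume that the run consists of $K$ windows of the form in Lem. 4.1. Draw all their schedules in advance.

**One window.** Let $\mathcal M_w$ be the following scheduled mechanism.

1. Produce the rows of the first $w-1$ windows as $\mathcal M$ does, with each example adding $\Phi_{i,t}$ just before row $t$ is released.
2. Run the mechanism of Lem. 4.1 for window $w$.
3. Give each example one closing participation, with $\phi=0$.

Its sensitivity is at most $\sqrt2\mu$. Apply the clamped Algorithm 1, with $\sqrt2\mu$ in place of $\mu$, to its last $T_0=(3\Lambda^2+1)m$ participations. Keep only the final data and the rows of the first $w$ windows.

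This defines a Markov kernel on pairs of data and rows. By Lem. 3.2 and Lem. 4.1, it maps the true joint law after $w-1$ windows to within $2T_0e^{-\Lambda}+O(me^{-\Lambda/8})$ of the true joint law after $w$ windows. Markov kernels do not increase TV distance, so these errors add over windows. The total is $O(m^2\Lambda^6e^{-\Lambda/8})$, which is at most $\beta/2$ for large $C_0$.

**Implementation in one pass.** Within a window we proceed as in App. B.3. The only new case is an example accepted at a closing slot. It must also contribute to probes of the next window, until it is replaced there.

Those probes concern two kinds of coordinates. The first kind are rows of the first $w$ windows. These were fixed before the closing slots, so their functions $\Phi_{i,t}$ are known. The second kind are queries of the next window made to other examples, to which it contributes zero. The next schedule is also known. The example can therefore make its whole deposit immediately.

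Each example contributes to at most $4L$ nodes in each of at most two trees, where $L=\lceil\log_2T_0\rceil=O(\Lambda)$. The sensitivity is thus $O(\mu\Lambda)$. There are $KT_0=O(m^2\Lambda^6)$ slots in all, and $\tau=O(\mu\sqrt\Lambda)$. As in App. B.3, $\lceil4e^{2\tau}(KT_0+4\Lambda)\rceil$ examples suffice, except with probability $e^{-\Lambda}\le\beta/2$. ∎

## D. Analysis for Sec. 5

### D.1 Proof of Thm. 5.1

**The task.** Let $h=\lceil50\ln m\rceil$ and $\gamma^2=4h\ln(10kh)/m$. For large $m$ we have $\gamma\le1/16$. Fix $v_0\in\{\pm1\}^h$. The unknown is $v=(v_1,\dots,v_k)$, with each $v_q\in\{\pm1\}^h$.

An example contains a block $z[q,u]\in\{\pm1\}^h$ for each level $q\in[k]$ and each address $u\in\{\pm1\}^h$. Under $P_v$ all bits are independent. They are unbiased, except that $\mathbb E\,z[q,v_{q-1}]=\gamma v_q$.

**Part (a).** Set $\hat v_0=v_0$. On step $q$, every example contributes the unit vector $z[q,\hat v_{q-1}]/\sqrt h$, and $\hat v_q$ is the vector of signs of the released row.

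Let $\lambda=\mu/\sqrt{kh}$, so that $\lambda^2m\ge1/h$. At the true address, each released coordinate has mean $\pm\lambda m\gamma$ and variance proxy $1+\lambda^2m$. Its sign is wrong with probability at most

$$\exp\Big(-\frac{\lambda^2m^2\gamma^2}{2(1+\lambda^2m)}\Big)\le\exp\Big(-\frac{m\gamma^2}{4h}\Big)=\frac1{10kh}.$$

With probability at least $0.9$, all $kh$ signs at the true addresses are correct. In that case $\hat v=v$ by induction.

**Part (b).** Let $s=\lfloor1/(16\gamma^2)\rfloor$ and $M=(k-1)s$. Then $s\le m$, $M\le m^2$ and $M=\Omega(km/\log^2m)$. We show that $M$ examples are not enough.

*Reduction to messages.* Give each example $a$ the message $V_a=\Phi_a(z_a)+\mathcal N(0,\mathbf I/M)$. Suppose coordinate $j$ is released while $a$ is the current example. Generate its value as $\sum_{a'\le a}V_{a',j}$ plus public noise of variance $1-a/M$. This preserves the law of the run. Fix the public randomness, so that the output is a function of the messages.

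Given $z_a$ and the earlier messages, $V_a$ can be generated one coordinate at a time with predictable means. First generate the coordinates released while $a$ is current, and then the rest. By the chain rule, its KL divergence from $\mathcal N(0,\mathbf I/M)$ is at most $Mm^2/2\le m^4/2$. So, given the earlier messages,

$$I(z_a;V_a)\le m^4/2\quad\text{for every law of }z_a.\tag{5}$$

*Hybrids.* Let $v$ be uniform. Let $P_v^{(q)}$ be $P_v$ with the bias removed from all levels above $q$. Split the examples into $k-1$ consecutive groups of size $s$. For $g\le q\le k$, define the hybrid $(g,q)$ as follows:

- each group $g'<g$ is drawn from $P_v^{(g')}$;
- group $g$ is drawn from $P_v^{(q)}$;
- later groups are drawn from $P_v$.

Hybrid $(1,k)$ is the real run, and hybrid $(g,g)$ equals hybrid $(g+1,k)$. In hybrid $(k-1,k-1)$, the messages are independent of $v_k$, so the success probability is at most $2^{-h}$.

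Fix $q>g$. Consider the tuple consisting of $v$, the messages through group $g$, and all bits of group $g$ outside level $q$. Let $\mathcal A$ and $\mathcal B$ be its laws in hybrids $(g,q)$ and $(g,q-1)$. Given this tuple, the later messages have the same law in both hybrids. It therefore suffices to bound $\|\mathcal A-\mathcal B\|_1$.

Let $\mathcal A_0$ and $\mathcal B_0$ be the corresponding laws when level $q-1$ is made unbiased in group $g$. The likelihood ratios $d\mathcal A/d\mathcal A_0$ and $d\mathcal B/d\mathcal B_0$ are the same function of $v$ and of $sh$ bits in the tuple. Under either reference law, its second moment is $(1+\gamma^2)^{sh}\le e^{h/16}$. Cauchy–Schwarz gives

$$\|\mathcal A-\mathcal B\|_1^2\le2e^{h/16}\,\|\mathcal A_0-\mathcal B_0\|_1.\tag{6}$$

To pass from $\mathcal A_0$ to $\mathcal B_0$, remove the level-$q$ bias from the examples of group $g$ one at a time, from first to last. Consider the step for example $a$. Later messages are again generated identically, so we need only compare the two laws of $V_a$.

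Condition on the earlier messages and on the bits of group $g$ outside level $q$. These depend on $v$ only through $v_1,\dots,v_{q-2}$. The address $u=v_{q-1}$ is therefore still uniform.

Biasing the block $z_a[q,u]$ multiplies its uniform law by a density $f\le(1+\gamma)^h\le e^{h/16}$. By Pinsker's inequality, this changes the law of $V_a$ in $L^1$ by

$$\mathbb E\big|\mathbb E[f\mid V_a]-1\big|\le e^{h/16}\sqrt{2I(z_a[q,u];V_a)},$$

where all quantities are computed with level $q$ unbiased. The $2^h$ blocks are then independent, so by (5) these mutual informations sum over $u$ to at most $m^4/2$. Averaging over $u$ and summing over the $s\le m$ examples gives

$$\|\mathcal A_0-\mathcal B_0\|_1\le m^3e^{h/16}2^{-h/2}.$$

With (6), this yields $\|\mathcal A-\mathcal B\|_1\le\sqrt{2m^3}\,e^{-h/10}$. There are at most $k^2\le m^2$ hybrid steps. The success probability is thus at most $2^{-h}+\sqrt2\,m^{-3/2}$, which is at most $0.1$ for large $m$. ∎

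### D.2 Proofs of Cor. 5.1 and Cor. 5.2

For the upper bound in Cor. 5.1, apply Thm. 3.1 if $k\le m\log^6m$, and Thm. 4.1 otherwise. In both cases $\Lambda=O(\log m)$, so the exponential factor is a constant.

For the lower bound, apply Thm. 5.1 with $\min\{k,\lfloor\mu^2m\rfloor\}$ steps. A simulator of the mechanism in part (a) identifies $v$ with probability at least $0.9-1/m$, and its sensitivity is at most $m$. Part (b) gives the claim.

For Cor. 5.2, suppose the mechanism makes $T\le km$ participations, since otherwise there is nothing to prove. Apply Thm. 3.1 with $\beta=1/2$. This gives a single-pass mechanism with $O(T)$ examples, sensitivity $O(\sqrt{\log m})$, and success probability at least $0.4$. Thm. 5.1(b) then gives $T=\Omega(km/\log^2m)$. ∎
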